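# Exact Minimization for Set Functions of Bounded Elemental Curvature with a Random Walk Method

Claude

*Autonomous unpublished manuscript*

**Abstract** Elemental curvature was introduced to extend greedy maximization beyond submodular functions. We ask whether exact minimization extends as well. Let $f$ be a monotone non-decreasing function on $n$ elements, given by a value oracle, with elemental curvature at most $\alpha$. For fixed $\alpha,\beta>0$ and any $c>0$, we show that $f(S)-c(1+\beta+\cdots+\beta^{|S|-1})$ can be minimized exactly in randomized polynomial time if $\beta\ge\alpha$, and that $\Omega(2^n)$ queries are needed if $\beta<\alpha$. Submodular minimization covers only the range $\alpha\le1\le\beta$. More generally, we minimize any set function, monotone or not, whose marginal values satisfy $g_i(S\cup\{j\})\le\alpha_jg_i(S)$, where the $\alpha_j>0$ are given and are either all at least 1 or all at most 1. The algorithm is a Metropolis walk on chains of sets. For constant error probability, its number of operations is polynomial in $n$ and $\sum_j|\ln\alpha_j|$, whatever the values of $g$.

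**Keywords** elemental curvature · non-submodular minimization · Markov chain · value oracle

**Mathematics Subject Classification (2020)** 90C27 · 68W20

## 1 Introduction

### 1.1 Background

Let $X=\{1,\dots,n\}$, and let $f:2^X\to\mathbb R_+$ be monotone non-decreasing with $f(\emptyset)=0$. For $\beta>0$ put $p_\beta(S)=1+\beta+\cdots+\beta^{|S|-1}$, with $p_\beta(\emptyset)=0$. Given $c>0$, we consider the problem

$$\min_{S\subseteq X}\ f(S)-c\,p_\beta(S). \tag{1}$$

Write $f_i(S)=f(S\cup\{i\})-f(S)$. Wang, Moran, Wang and Pan (2016) defined the *elemental curvature* of $f$ as the least $\alpha$ such that $f_i(S\cup\{j\})\le\alpha f_i(S)$ for all $S$ and all distinct $i,j\notin S$. The submodular functions are those with $\alpha\le1$. For every $\alpha$ they proved guarantees for greedy maximization over a matroid, which decay exponentially with the rank when $\alpha>1$. Zhang et al. (2016) carried the notion over to strings, and Liu et al. (2019) survey this line of work.

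Submodular functions have a second basic algorithmic property: after a modular function is subtracted, they can be minimized exactly. Problem (1) asks whether this too has a counterpart for every $\alpha$. Indeed, $p_\alpha$ satisfies the curvature inequality with equality, so it plays the role that $|S|$ plays when $\alpha=1$.

If $\alpha\le1\le\beta$, the objective in (1) is submodular. It can then be minimized by the ellipsoid method (Grötschel et al. 1981) or combinatorially (Schrijver 2000; Iwata et al. 2001); see Ene and Nguyen (2026) for recent progress. These methods rest on the base polytope of Edmonds (1970) or on the extension of Lovász (1983), which is convex only for submodular functions.

Much less is known otherwise. For $\alpha\le\beta<1$ the objective is a difference of submodular functions, and such differences are inapproximable in general (Iyer and Bilmes 2012). The closest work is that of El Halabi and Jegelka (2020). They consider normalized non-decreasing $f$ and $p$ with $f_i(A)\ge\gamma f_i(B)$ and $p_i(B)\ge\gamma'p_i(A)$ whenever $A\subseteq B$ and $i\notin B$. They find a set $S$ with

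$$f(S)-p(S)\le f(S^*)/\gamma-\gamma'p(S^*)+\epsilon,$$

where $S^*$ is optimal, and prove that this is best possible in their class when $\gamma\gamma'<1$. In (1) with $\alpha=\beta\ne1$, one of $\gamma,\gamma'$ can be exponentially small in $n$.

Exact algorithms exist for some relaxations that keep the ordinary submodular inequality but impose it on fewer pairs of sets (Mizutani 2024). The functions minimized here belong instead to the ordinal class of quasisubmodular functions (Milgrom and Shannon 1994). Optimality criteria are known for that class (see Fujishige and Mizutani 2026), but we know of no polynomial minimization algorithm for it.

### 1.2 Main Contributions

We show that, for fixed $\alpha$ and $\beta$, Problem (1) over functions of elemental curvature at most $\alpha$ is solvable in randomized polynomial time in the value oracle model if and only if $\beta\ge\alpha$ (Theorem 4). To our knowledge, the ranges $\alpha\le\beta<1$ and $1<\alpha\le\beta$ are new. In both, an approximation guarantee with exponential loss is replaced by an exact solution.

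The algorithmic half follows from Theorem 3, our main result. It drops monotonicity and gives each element its own parameter $\alpha_j$, provided that these are known and lie on one side of 1. The resulting class contains functions that no strictly increasing transformation makes submodular (Example 2).

The algorithm uses no convex relaxation. It runs a random walk on maximal chains of sets, weighting a chain by the reciprocal of the product of its shifted function values. The curvature inequality gives a flow on these chains, directed towards an unknown minimizer, with positive net outflow at every chain that contains no set of small value. This prevents the walk from being trapped. The exponent in the running time is large, and we have not tried to optimize it.

### 1.3 Preliminaries

**The class $\mathcal C(\alpha)$.** For a positive vector $\alpha=(\alpha_j)_{j\in X}$, put $\alpha(S)=\prod_{j\in S}\alpha_j$ and $\Lambda=1+\sum_j|\ln\alpha_j|$. Let $\mathcal C(\alpha)$ consist of all $g:2^X\to\mathbb R$ such that

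$$g_i(S\cup\{j\})\le\alpha_j\,g_i(S)\qquad\text{for all } S \text{ and all distinct } i,j\notin S. \tag{2}$$

The marginal values may have either sign. The class is a convex cone and contains the constants. We identify a scalar $\alpha$ with the constant vector, so a non-decreasing function lies in $\mathcal C(\alpha)$ exactly when its elemental curvature is at most $\alpha$.

**Lattices.** A *lattice* is a nonempty family $\mathcal D\subseteq2^X$ closed under union and intersection. Our lattices are given by conditions on $B\in\mathcal D$ of the forms "$e\in B$", "$e\notin B$" and "$e\in B\Rightarrow j\in B$". There are $n^2+n$ such conditions.

We use Birkhoff's representation (see Fujishige 2005). The elements lying in some but not all members of $\mathcal D$ split into *blocks*, where two elements share a block if no member separates them. Any two comparable members are joined by a chain in $\mathcal D$ that adds one block at a time.

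For a block $E$, let $R_E$ be the least member containing $E$, and let $N_E$ be the greatest member disjoint from $E$. The sets $R_E\setminus E$ and $N_E\cup E$ are also members. If $C$ and $C\cup E$ are members and $C\cap E=\emptyset$, then

$$R_E\setminus E\subseteq C\subseteq N_E. \tag{3}$$

All these objects can be computed by reachability in the graph of implications.

**Model of computation.** An *operation* is a value query, an arithmetic operation, a comparison, or a toss of a coin with a computed bias. For rational data, all numbers below have polynomial length, and fair coins simulate the tosses with negligible error.

## 2 The Bound on the Hitting Time

**Lemma 1** *Let $\alpha$ be any positive vector and let $g\in\mathcal C(\alpha)$.*

*(a) For all $A,B\subseteq X$,*

$$g(A\cup B)-g(B)\le\alpha(B\setminus A)\,[g(A)-g(A\cap B)]. \tag{4}$$

*(b) The functions $B\mapsto g(X\setminus B)$ and $B\mapsto g(B)/\alpha(B)$ belong to $\mathcal C(1/\alpha)$, where $1/\alpha=(1/\alpha_j)_{j\in X}$.*

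*Proof* (a) Repeated use of (2) gives $g_i(C\cup D)\le\alpha(D)g_i(C)$ for disjoint sets $C,D$ not containing $i$. Take $D=B\setminus A$, let $C$ grow from $A\cap B$ to $A$ one element at a time, and sum.

(b) Let $i,j\notin S$ be distinct. If $h(B)=g(X\setminus B)$ and $Y=X\setminus(S\cup\{i,j\})$, then

$$h_i(S\cup\{j\})=-g_i(Y)\le-g_i(Y\cup\{j\})/\alpha_j=h_i(S)/\alpha_j.$$

If $h(B)=g(B)/\alpha(B)$, then expanding the marginal values gives

$$\alpha(S)\alpha_i\alpha_j\,[h_i(S\cup\{j\})-h_i(S)/\alpha_j]=g_j(S\cup\{i\})-\alpha_ig_j(S)\le0. \qquad\square$$

For $\alpha=1$, the next lemma is the inequality behind the greedy algorithm of Edmonds (1970).

**Lemma 2** *Let $u\in\mathcal C(\alpha)$, let $C_0\subset\cdots\subset C_r$ be a maximal chain of a lattice $\mathcal D$, and let $S\in\mathcal D$. For $1\le t\le r$, put $x_t=1$ if the block $C_t\setminus C_{t-1}$ lies in $S$, and $x_t=0$ otherwise. Put $x_0=1$, $x_{r+1}=0$ and $a(B)=u(B)/\alpha(B\setminus S)$. Then*

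$$u(S)\ge\sum_{t=0}^r(x_t-x_{t+1})\,a(C_t). \tag{5}$$

*Proof* Let $1\le t\le r$. If $x_t=0$, then $S\cap C_t=S\cap C_{t-1}$. If $x_t=1$, then $C_t\setminus S=C_{t-1}\setminus S$, and (4) with $A=S\cap C_t$ and $B=C_{t-1}$ gives

$$u(S\cap C_t)-u(S\cap C_{t-1})\ge a(C_t)-a(C_{t-1}).$$

Since $C_0\subseteq S\subseteq C_r$, summing yields $u(S)\ge a(C_0)+\sum_{t=1}^rx_t[a(C_t)-a(C_{t-1})]$. Collecting terms gives (5). $\square$

We now describe the walk. Its input is a function $g$, a lattice $\mathcal D$, a number $\theta>0$ and a number of steps $T$. Put $u=g-\theta$. As soon as the walk evaluates a set $B$ with $g(B)\le2\theta$, it stops and returns $B$.

**Walk.** Choose any maximal chain $C_0\subset\cdots\subset C_r$ of $\mathcal D$ and evaluate its sets. Then repeat the following $T$ times, and report failure if no set has been returned.

1. Choose $t$ uniformly from $\{1,\dots,2n\}$.
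2. If $t<r$, form $C'=C_{t-1}\cup(C_{t+1}\setminus C_t)$. This swaps two consecutive blocks.
3. If $t<r$ and $C'\in\mathcal D$, evaluate $C'$, and replace $C_t$ by $C'$ with probability $\min\{1,u(C_t)/u(C')\}$.

**Theorem 1** *Let $g\in\mathcal C(\alpha)$ with all $\alpha_j\ge1$. Suppose that $S\in\mathcal D$ and $H\ge1$ satisfy $g(S)\le0$ and*

$$g(B)\le H\theta\,\alpha(B\setminus S)\qquad\text{for all }B\in\mathcal D. \tag{6}$$

*Then the walk fails with probability at most*

$$\big(nH\alpha(X)\big)^{n/2}\exp\Big(-\frac{T}{4n^2H^2}\Big). \tag{7}$$

*Proof* Let $\Omega$ be the set of maximal chains on all of whose sets $g>2\theta$. We may assume that the initial chain $\sigma_0$ lies in $\Omega$. For $\sigma=(C_0,\dots,C_r)\in\Omega$, put

$$\pi(\sigma)=\prod_{t=1}^{r-1}\frac1{u(C_t)}.$$

Call two maximal chains *adjacent* if they differ by one swap. Each chain has fewer than $n$ neighbours. Give an adjacent pair $\{\sigma,\sigma'\}$ the weight

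$$w(\sigma,\sigma')=\begin{cases}\min\{\pi(\sigma),\pi(\sigma')\},&\text{if both chains lie in }\Omega,\\ \pi(\sigma),&\text{if only }\sigma\text{ does},\\ 0,&\text{if neither does.}\end{cases}$$

Let $P$ be the transition matrix of the walk restricted to $\Omega$. It is substochastic, because the walk stops when it proposes a chain outside $\Omega$. For adjacent $\sigma,\sigma'\in\Omega$ we have $\pi(\sigma)P(\sigma,\sigma')=w(\sigma,\sigma')/(2n)$. Hence $P$ is self-adjoint for the inner product $\langle\phi,\psi\rangle=\sum_{\sigma\in\Omega}\pi(\sigma)\phi(\sigma)\psi(\sigma)$. Its diagonal entries are at least $1/2$, so its eigenvalues are non-negative.

Extend each $\phi:\Omega\to\mathbb R$ by zero outside $\Omega$. Summing over unordered adjacent pairs, we have

$$\langle\phi,(I-P)\phi\rangle=\frac{\mathcal E(\phi)}{2n},\qquad \mathcal E(\phi)=\sum_{\{\sigma,\sigma'\}}w(\sigma,\sigma')\big(\phi(\sigma)-\phi(\sigma')\big)^2. \tag{8}$$

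*The flow.* Use the notation of Lemma 2 for $u=g-\theta\in\mathcal C(\alpha)$. By (6), $a\le H\theta$ on $\mathcal D$. Also $a>0$ on the sets of every chain in $\Omega$.

Call the swap at position $t$, where $1\le t<r$, *good* if $(x_t,x_{t+1})=(0,1)$. A good swap is always feasible, since then $C'=C_{t-1}\cup(S\cap C_{t+1})\in\mathcal D$. If a good swap at $t$ takes $\sigma\in\Omega$ to $\sigma'$, send the flow

$$\Phi(\sigma,\sigma')=\pi(\sigma)\,a(C_t)$$

from $\sigma$ to $\sigma'$. All other flows are zero. At most one direction of each adjacent pair carries flow.

Suppose that $\sigma'$ also lies in $\Omega$. Then $\pi(\sigma)u(C_t)=\pi(\sigma')u(C')$. Moreover $C'\setminus S\subseteq C_t\setminus S$, so $\alpha(C'\setminus S)\le\alpha(C_t\setminus S)$. Therefore

$$\Phi(\sigma,\sigma')\le\pi(\sigma')\,a(C'). \tag{9}$$

Whether or not $\sigma'$ lies in $\Omega$, it follows that

$$0\le\Phi(\sigma,\sigma')\le H\theta\,w(\sigma,\sigma'). \tag{10}$$

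Now fix $\sigma\in\Omega$. Flow leaves $\sigma$ at the positions with $(x_t,x_{t+1})=(0,1)$, in the amount $\pi(\sigma)a(C_t)$. It can enter only at positions with $(x_t,x_{t+1})=(1,0)$, and by (9) the amount is at most $\pi(\sigma)a(C_t)$. The terms $t=0$ and $t=r$ of (5) are non-negative. Hence the net outflow from $\sigma$ is at least

$$-\pi(\sigma)\sum_{t=1}^{r-1}(x_t-x_{t+1})a(C_t)\ \ge\ -\pi(\sigma)u(S)\ \ge\ \theta\,\pi(\sigma). \tag{11}$$

*The largest eigenvalue.* Multiply the net outflow by $\phi(\sigma)^2$ and sum over $\Omega$. By (11), (10) and the Cauchy–Schwarz inequality,

$$\begin{aligned}\theta\|\phi\|^2&\le\sum_{(\sigma,\sigma')}\Phi(\sigma,\sigma')\big(\phi(\sigma)^2-\phi(\sigma')^2\big)\\&\le H\theta\,\mathcal E(\phi)^{1/2}\Big(\sum_{\{\sigma,\sigma'\}}w(\sigma,\sigma')\big(\phi(\sigma)+\phi(\sigma')\big)^2\Big)^{1/2}\\&\le H\theta\,\mathcal E(\phi)^{1/2}\big(2n\|\phi\|^2\big)^{1/2}.\end{aligned}$$

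Thus $\mathcal E(\phi)\ge\|\phi\|^2/(2nH^2)$. By (8), every eigenvalue of $P$ lies in $[0,\,1-1/(4n^2H^2)]$. The probability of failure is therefore

$$(P^T\mathbf 1)(\sigma_0)\le\frac{\|P^T\mathbf 1\|}{\sqrt{\pi(\sigma_0)}}\le\Big(1-\frac1{4n^2H^2}\Big)^T\sqrt{\frac{\pi(\Omega)}{\pi(\sigma_0)}}.$$

On the sets of chains in $\Omega$ we have $\theta<u\le H\theta\alpha(X)$. There are at most $n!$ chains, so $\pi(\Omega)/\pi(\sigma_0)\le(nH\alpha(X))^n$. This proves (7). $\square$

*Remark 1*

1. Condition (6) allows $g$ to be exponentially larger than $\theta$. The discount $\alpha(B\setminus S)$ depends on the unknown set $S$, but it appears only in the analysis.
2. The acceptance rule is that of Metropolis et al. (1953), and the moves are those of the walk on linear extensions of Karzanov and Khachiyan (1991). The passage from (11) to the eigenvalue bound is the usual argument for Cheeger's inequality with killing (Lawler and Sokal 1988).
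3. The weight $\pi(\sigma)$ is the integral of $\exp(-\sum_{t=1}^{r-1}y_tu(C_t))$ over $y\ge0$, and this sum has the form of a Lovász extension. The walk is thus related to annealing for convex functions (Kalai and Vempala 2006). Here the flow takes the place of log-concavity.

## 3 The Polynomial Bound for Exact Minimization

To obtain an exact algorithm, we repeatedly shrink a lattice that contains the set we seek. Learning implications in this way is a standard device in submodular minimization (Iwata et al. 2001; Dadush et al. 2021). The next two lemmas make it work in $\mathcal C(\alpha)$ with losses that do not depend on $\alpha$.

Until Theorem 3, we assume that $g\in\mathcal C(\alpha)$ and that all $\alpha_j\ge1$. For $\kappa>0$ and a lattice $\mathcal D$ with at least one block, define

$$M=\max_{E\text{ a block}}\ \max\Big\{g(R_E),\ \frac{\kappa\,g(N_E)}{\alpha(N_E)}\Big\}. \tag{12}$$

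**Lemma 3** *Suppose that $g$ is positive on $R_E$, $R_E\setminus E$, $N_E$ and $N_E\cup E$ for every block $E$. If $S\in\mathcal D$, $g(S)\le0$ and $\alpha(S)\le2\kappa$, then $g(B)\le2nM\,\alpha(B\setminus S)$ for all $B\in\mathcal D$.*

*Proof* Move within $\mathcal D$ from $S$ down to $S\cap B$, and then up to $B$, one block at a time. This takes at most $n$ steps. The quantity $g(C)/\alpha(C\setminus S)$ is initially at most 0, so it suffices to show that each step raises it by at most $2M$.

Consider a step down from $C\cup E\subseteq S$ to $C$. Both denominators equal 1. Apply (4) to the pair $(C\cup E,N_E)$ and use (3) to get

$$g(C)-g(C\cup E)\le\frac{g(N_E)-g(N_E\cup E)}{\alpha(N_E\setminus C)}\le\frac{\alpha(C)\,g(N_E)}{\alpha(N_E)}\le2M.$$

The last inequality holds because $\alpha(C)\le\alpha(S)\le2\kappa$.

Consider a step up from $C$ to $C\cup E$, where $E\cap S=\emptyset$. Applying (4) to the pair $(C,R_E)$ gives $g(C\cup E)-g(R_E)\le\alpha(E)[g(C)-g(R_E\setminus E)]$. Hence

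$$\frac{g(C\cup E)}{\alpha(E)}-g(C)\le\frac{g(R_E)}{\alpha(E)}\le M.$$

Dividing by $\alpha(C\setminus S)\ge1$ completes the proof. $\square$

For a block $E$, fix an element $e\in E$. The *test lattices* of $E$ are

$$\{B\in\mathcal D:e\in B\}\qquad\text{and}\qquad\{B\in\mathcal D:e\in B,\ j\notin B\}\quad(j\in X\setminus R_E).$$

There are at most $n$ of them, and each has least member $R_E$. Deleting one of them from $\mathcal D$ amounts to imposing a new condition, either "$e\notin B$" or "$e\in B\Rightarrow j\in B$". The least member of $\mathcal D$ survives, so the result is again a lattice.

**Lemma 4** *Let $\tau\ge0$. Let $B_1,\dots,B_s$ consist of one member of each test lattice of $E$, with $g(B_l)\le\tau$ for all $l$. Put $A_l=B_1\cap\cdots\cap B_l$. If $g(A_{l-1}\cup B_l)\ge0$ for $2\le l\le s$, then $g(R_E)\le n\tau$.*

*Proof* By (4),

$$g(A_l)\le g(A_{l-1})+\frac{g(B_l)-g(A_{l-1}\cup B_l)}{\alpha(B_l\setminus A_{l-1})}\le g(A_{l-1})+\tau.$$

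Every $B_l$ contains $R_E$, and every $j\notin R_E$ is missed by some $B_l$. Thus $A_s=R_E$ and $g(R_E)\le s\tau\le n\tau$. $\square$

Lemma 4 concerns the first term in (12). A symmetry handles the second. The *reflection* of a triple $(g,\mathcal D,\kappa)$ is given by

$$\hat g(B)=\frac{\kappa\,g(X\setminus B)}{\alpha(X\setminus B)},\qquad\hat{\mathcal D}=\{X\setminus B:B\in\mathcal D\},\qquad\hat\kappa=\frac{\alpha(X)}\kappa.$$

Two applications of Lemma 1(b) show that $\hat g\in\mathcal C(\alpha)$. Reflection is an involution and keeps the blocks. The least member of $\hat{\mathcal D}$ containing $E$ is $X\setminus N_E$, so reflection exchanges the two terms in (12). Finally, the conditions

$$S\in\mathcal D,\qquad g(S)\le0,\qquad\kappa/2\le\alpha(S)\le2\kappa \tag{13}$$

hold for $S$ exactly when their reflected versions hold for $X\setminus S$.

The following procedure looks for a member of $\mathcal D$ with $g\le0$. Whenever it evaluates such a set, it stops and returns that set, complemented if the instance is currently reflected.

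**Search.** For each $\kappa\in\{1,2,4,\dots\}$ with $\kappa\le\alpha(X)$, start from the given $g$ and $\mathcal D$ and repeat the following round.

1. If $\mathcal D$ has only one member, evaluate it and go to the next $\kappa$. Otherwise evaluate $R_E$, $R_E\setminus E$, $N_E$ and $N_E\cup E$ for every block $E$.
2. Compute $M>0$ from (12). Reflect if necessary, so that $M=g(R_E)$ for some block $E$.
3. Run the walk with $\theta=M/(4n)$ on each test lattice of $E$. At the first failure, delete that test lattice from $\mathcal D$ and begin a new round.
4. If the walks all succeed and return $B_1,\dots,B_s$, evaluate the unions $A_{l-1}\cup B_l$ of Lemma 4.

**Theorem 2** *Let $g\in\mathcal C(\alpha)$ with all $\alpha_j\ge1$, let $\mathcal D$ be a lattice, and let $0<\eta<1/2$. With a suitable walk length $T=O(n^7(\Lambda+\ln(n/\eta)))$, Search makes $O(n^3\Lambda T)$ queries. It returns only members of $\mathcal D$ with $g\le0$. If such a member exists, it returns one with probability at least $1-\eta$.*

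*Proof* If Step 4 is reached, then $g(B_l)\le M/(2n)$ for all $l$, whereas $g(R_E)=M>M/2$. By Lemma 4, one of the unions has negative value, and the procedure stops. Thus a round is followed by another with the same $\kappa$ only if it imposes a new condition on $\mathcal D$. Each $\kappa$ therefore takes at most $n^2+n+1$ rounds and at most $3n^3$ walks. There are $O(\Lambda)$ values of $\kappa$, which gives the query bound.

Put $H=8n^2$, and choose $T$ so that (7) is at most $\eta/(3n^3)$. A value of the stated order suffices.

Suppose that $S\in\mathcal D$ and $g(S)\le0$. One of the values of $\kappa$ satisfies (13). Consider the run for this $\kappa$, and complement $S$ at each reflection. As long as $S\in\mathcal D$, Lemma 3 gives (6) in Step 3, because $H\theta=2nM$.

The set $S$ is deleted only if the walk fails on a test lattice containing $S$. By Theorem 1 and a union bound, this happens with probability at most $\eta$. If it does not happen, then either a set is returned early, or $\mathcal D$ shrinks to $\{S\}$ and Step 1 finds $S$. $\square$

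**Theorem 3** *Let $\alpha$ be a positive vector with all $\alpha_j\ge1$ or all $\alpha_j\le1$. Given $\alpha$, a number $0<\eta<1/2$ and a value oracle for $g\in\mathcal C(\alpha)$, a randomized algorithm finds a minimizer of $g$ with probability at least $1-\eta$. Its number of operations is bounded by a polynomial in $n$, $\Lambda$ and $\ln(1/\eta)$, independently of the values of $g$.*

*Proof* By Lemma 1(b), taking complements reduces the second case to the first. So assume that all $\alpha_j\ge1$, and let $g^*=\min g$. We first describe the algorithm assuming that every call to Search is correct.

We maintain a lattice $\mathcal D$ containing all minimizers, initially $2^X$. If $\mathcal D$ has only one member, we output it. Otherwise we perform the following round.

Let $E$ be a block maximizing $g(R_E)$, and let $V$ be the greatest member of $\mathcal D$. Let $m$ be the least value of $g$ among $V$ and the sets $R_F$ and $R_F\setminus F$, over all blocks $F$. Put $\Delta=g(R_E)-m\ge0$.

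If $C$ and $C\cup F$ are members with $C\cap F=\emptyset$, then (3) and (4), applied to the pair $(R_F,C)$, give

$$g(C\cup F)-g(C)\le\alpha(C\setminus R_F)\,[g(R_F)-g(R_F\setminus F)]\le\alpha(X)\Delta.$$

Summing along a chain from a minimizer up to $V$, we obtain

$$m-n\alpha(X)\Delta\le g^*\le m. \tag{14}$$

If $\Delta=0$, we output a set of value $m$. Otherwise, note that Search applied to $g-z$ on $\mathcal D$ decides whether $g^*\le z$. Bisecting the interval (14) with $\lceil\log_2(2n^2\alpha(X))\rceil$ calls produces a number $z$ with

$$g^*\le z\le g^*+\frac{\Delta}{2n}.$$

Now apply Search to $g-z$ on each test lattice of $E$. If every call returned a set, Lemma 4 for the non-negative function $g-g^*$ would give $g(R_E)-g^*\le\Delta/2$. This is impossible, since $g(R_E)-g^*\ge g(R_E)-m=\Delta$. So some call returns nothing. Its test lattice contains no minimizer, because $z\ge g^*$. We delete that test lattice from $\mathcal D$, which ends the round.

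There are $O(n^2)$ rounds, and hence $O(n^2(n+\Lambda))$ calls to Search. Divide the error probability $\eta$ equally among them. If an error leaves a round with no test lattice to delete, stop and output any set. The bound on the number of operations then holds on every run. $\square$

**Corollary 1** *Let $\alpha$ be as in Theorem 3. Let $f$ and $p$ be non-decreasing, with $f(\emptyset)=p(\emptyset)=0$, and suppose that*

$$f_i(S\cup\{j\})\le\alpha_jf_i(S),\qquad p_i(S\cup\{j\})\ge\alpha_jp_i(S)$$

*for all $S$ and all distinct $i,j\notin S$. Then Theorem 3 applies to $f-cp$ for every $c\ge0$. If $p$ is strictly increasing, then at most $n$ such minimizations find a nonempty set minimizing $f/p$.*

*Proof* Both $f$ and $-p$ lie in the cone $\mathcal C(\alpha)$, which gives the first claim.

For the second, we show that minimizers are nested, as in Milgrom and Shannon (1994). Let $0\le c<c'$, let $A$ minimize $g=f-cp$, and let $B$ minimize $g'=f-c'p$. Since $g(A)\le g(A\cap B)$, inequality (4) gives $g(A\cup B)\le g(B)$. Thus

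$$0\le g'(A\cup B)-g'(B)\le-(c'-c)\,[p(A\cup B)-p(B)],$$

which forces $A\subseteq B$.

Now use the iteration of Dinkelbach (1967). Start with $S_0=X$, put $c_t=f(S_t)/p(S_t)$, and let $S_{t+1}$ minimize $f-c_tp$. If the minimum is 0, then $S_t$ is optimal. Otherwise $S_{t+1}$ is nonempty, differs from $S_t$, and has $c_{t+1}<c_t$. By nesting, the sets $S_t$ strictly decrease, so there are at most $n$ iterations. $\square$

*Remark 2* The algorithm of Theorem 3 makes $O\big(n^{12}\Lambda(n+\Lambda)(\Lambda+\ln(n/\eta))\big)$ queries. For a fixed scalar $\alpha$ and fixed $\eta$, this is $O(n^{15})$.

## 4 The Threshold $\beta=\alpha$

**Theorem 4** *Let $\alpha,\beta,c>0$ be scalars. Consider Problem (1) in the value oracle model, over non-decreasing functions $f$ with $f(\emptyset)=0$ and elemental curvature at most $\alpha$.*

*(a) If $\beta\ge\alpha$ and $0<\eta<1/2$, an optimal set can be found with probability at least $1-\eta$ in a number of operations polynomial in $n$, $|\ln\beta|$ and $\ln(1/\eta)$.*

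*(b) If $\beta<\alpha$, any algorithm that finds an optimal set with probability at least $2/3$ on every input needs at least $\frac23(2^n-1)-1$ queries in the worst case.*

*Both statements also hold for minimizing $f(S)/p_\beta(S)$ over nonempty sets $S$.*

*Proof* (a) The marginal values of $f$ are non-negative, so $f\in\mathcal C(\beta)$. Those of $p_\beta$ at $S$ equal $\beta^{|S|}$. Apply Corollary 1 with every parameter equal to $\beta$.

(b) Choose $\epsilon>0$ so small that $c\beta^{s+1}+\epsilon\le\alpha(c\beta^s-\epsilon)$ for $0\le s\le n$. For a nonempty set $Y$, let $f^Y$ agree with $cp_\beta$, except that its value at $Y$ is lower by $\epsilon$. Its marginal values at a set of size $s$ are within $\epsilon$ of $c\beta^s$. Hence $f^Y$ is increasing and has elemental curvature at most $\alpha$. For both the difference and the ratio, $Y$ is the unique optimum.

Fix the random choices of an algorithm that makes at most $q$ queries, and run it on $cp_\beta$. If $Y$ is neither queried nor output in this run, then the run on $f^Y$ is identical and its answer is wrong. For uniformly random $Y$, the probability of success is thus at most $(q+1)/(2^n-1)$. Averaging over the random choices gives the bound. $\square$

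## 5 Application examples

**Example 1** has all $\alpha_j\le1$. It uses the detection function from Example 1 of Wang et al. (2016) as both a benefit and a cost.

Let $X$ be a set of active sensors, $W$ a set of targets, and $U$ a disjoint set of hostile listeners. Sensor $j$ detects target $k\in W$, or alerts listener $k\in U$, with probability $q_{kj}$, independently of the other sensors. Given weights $v_k\ge0$, put

$$p(S)=\sum_{k\in W}v_k\Big(1-\prod_{j\in S}(1-q_{kj})\Big),\qquad f(S)=\sum_{k\in U}v_k\Big(1-\prod_{j\in S}(1-q_{kj})\Big).$$

We wish to maximize the net benefit $p(S)-f(S)$.

In general this is NP-hard. With probabilities in $\{0,1\}$, the net benefit can be any cut function, since the indicator that an edge $\{i,j\}$ is cut equals

$$2\cdot\mathbf 1[S\cap\{i,j\}\ne\emptyset]-\mathbf 1[i\in S]-\mathbf 1[j\in S].$$

Suppose, however, that each sensor $j$ has a threshold $t_j\in[0,1)$ with

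$$q_{kj}\le t_j\le q_{lj}\qquad(k\in W,\ l\in U).$$

That is, each sensor is at least as likely to alert any listener as to detect any target.

Adding $j$ multiplies every marginal value of the $k$th summand by $1-q_{kj}$. So Corollary 1 applies with $\alpha_j=1-t_j$. For rational data we may take $t_j=\max_{k\in W}q_{kj}$, and then $\Lambda$ is at most linear in the input length. The net benefit can therefore be maximized exactly in randomized polynomial time, for any number of targets and listeners.

**Example 2** has $\alpha>1$. It shows that Theorem 3 cannot be obtained by rescaling the values of $g$ and then minimizing a submodular function.

Let $X=Y\cup Z\cup\{i,j\}$ have six elements, with $|Y|=|Z|=2$. Writing $y=|B\cap Y|$ and $z=|B\cap Z|$, define

$$g(B)=\big(y+z+(\alpha-1)yz+2\cdot\mathbf 1[j\in B]\big)+2\alpha^{|B|}\,\mathbf 1[i\notin B].$$

The first summand has non-negative marginal values, which grow by a factor of at most $\alpha$ when an element is added. In the second summand, adding an element other than $i$ multiplies every marginal value by $\alpha$. Adding $i$ changes the other marginal values from positive to zero. Hence $g\in\mathcal C(\alpha)$.

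Suppose that $\psi\circ g$ were submodular for some strictly increasing $\psi$. The submodular inequalities for the pairs $(Y\cup\{i\},Z\cup\{i\})$ and $(\{i\},\{j\})$ would give

$$\psi(4\alpha)+\psi(0)\le2\psi(2)\le\psi(0)+\psi(2+2\alpha).$$

This is impossible, since $4\alpha>2+2\alpha$.

Taking complements gives such an example for each parameter in $(0,1)$. Up to an additive constant, these functions are objectives of (1) with $\beta=\alpha$, because $g-g(\emptyset)+cp_\alpha$ lies in $\mathcal C(\alpha)$ and is increasing for large $c$.

## 6 Conclusions

Among monotone functions of elemental curvature at most $\alpha$, exact minimization against a geometric price of ratio $\beta$ passes from exponential query complexity to randomized polynomial time at $\beta=\alpha$. Submodular minimization is thus the case $\alpha=1$ of a family of tractable problems. The algorithm extends to non-monotone functions and to known parameters $\alpha_j$ that vary with the element, as long as they lie on one side of 1.

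We have not determined whether a deterministic polynomial algorithm exists, whether the dependence on $\Lambda$ can be removed, or whether parameters on both sides of 1 can be allowed.
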